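# Hop Constrained Steiner Trees with Pairwise Limits and Metric Costs: Three Extra Hops at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Steiner tree problem in which every pair of the $k$ required nodes may have its own hop limit. This covers any number of roots, each serving its own subset of terminals. For metric costs, we round any solution of the path-based linear programming relaxation, in randomized polynomial time, to a single tree that exceeds no limit by more than three hops. The expected cost is $O(\log k)$ times the fractional cost. In particular, every connected graph on $k$ points of a metric space can be replaced by a tree of $O(\log k)$ times its cost in which no hop distance grows by more than three.

Measured against the relaxation or the cheapest network, both bounds are best possible. With two extra hops the cost ratio can be $\Omega(\sqrt k)$, and with any fixed number it can be $\Omega(\log k)$. Measured against the cheapest feasible tree, a ratio below $k^{1/20}$ is NP-hard to achieve even with one extra hop.

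*Keywords:* Steiner tree, Hop constraints, Linear programming, Approximation algorithms

## 1. Introduction

Designers of communication networks often want both a tree topology and short routes. With a single root the two aims are compatible, because a breadth-first search extracts from any network a tree that is no more expensive and has the same hop distances to the root. With several roots they conflict, since different roots prefer different trees.

Gouveia, Leitner and Ljubić [10] studied this situation as the Hop Constrained Steiner Tree Problem with Multiple Root nodes (HSTPMR), extending the layered graph models of [11]. In their two variants, all roots serve all terminals under one common limit. Their motivating application is more general: each server has its own terminals, and they suggest root subsets and node-dependent limits as an extension. They also report that the linear programming (LP) gaps can be large and that good primal solutions can be hard to find. We ask, for the general model, how much a tree can cost beyond the LP bound and how to construct a good one.

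An instance of the *Hop Constrained Steiner Tree Problem with Pairwise Limits* (HSTPPL) consists of:

- a graph $G=(V,E)$ with $n$ nodes and edge costs $c$;
- a set $K\subseteq V$ of $k\ge2$ required nodes, namely the roots and terminals;
- a limit $h(u,v)\in\{1,2,\dots\}\cup\{\infty\}$ for each pair of nodes of $K$.

Write $\operatorname{hop}_N(u,v)$ for the least number of edges on a $u$–$v$ path in a graph $N$. A *feasible network* is a connected subgraph $N$ containing $K$ with $\operatorname{hop}_N(u,v)\le h(u,v)$ for all pairs. The HSTPPL asks for a cheapest feasible network that is a tree. A tree $F$ containing $K$ has *slack* $\beta$ if $\operatorname{hop}_F(u,v)\le h(u,v)+\beta$ for all pairs.

We consider *metric* instances: $G$ is complete, and $c$ is positive and satisfies the triangle inequality. Some such assumption is needed. If $G$ is a cycle with limit one on each edge, then $G$ is a feasible network, but every spanning tree needs slack $n-2$.

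For one root and metric costs, Althaus et al. [1] gave an $O(\log n)$-approximation of the spanning variant, and Kantor and Peleg [14] obtained constant ratios for fixed limits. Böhm et al. [2] treat special metrics, partly with one extra hop. For arbitrary costs there is a line of bicriteria results [18, 13, 5, 8]. Gholami and Hajiaghayi [9] recently obtained, for $q$ demand pairs, cost $O(\log q)$ times the LP bound while multiplying the limits by $O(\log q)$. Their output is a tree if all pairs share a root, but may contain cycles otherwise.

The closest structural result is due to Brandstädt, Chepoi and Dragan [3]. They show that strongly chordal and dually chordal graphs have spanning trees that increase distances by at most three. Their theorem involves no costs, but it suggested both our constant and the integer case of our construction.

*Our Contribution.* We prove three results for metric instances.

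a) **Rounding** (Theorem 3.1). Every solution of the path relaxation can be rounded to a tree with slack three and expected cost $O(\log k)$ times as large. For metric costs, this replaces the multiplicative logarithmic violation of [9] by an additive constant, and it gives a single tree for arbitrary demands.

b) **Tightness** (Theorem 4.1). Relative to the path relaxation, and also to the cheapest feasible network, neither the number three nor the logarithmic factor can be improved.

c) **Complexity** (Theorem 1.1). With slack at most one, even the cheapest feasible tree is NP-hard to approximate within a fixed power of $k$.

*Outline of the Paper.* Section 1.1 states the complexity result. Section 2 introduces the relaxation and reduces it to ultrametrics. Section 3 contains the rounding, Section 4 the lower bounds, and Section 5 the conclusions.

### 1.1. Computational Complexity

On incomplete graphs, feasibility is decidable in polynomial time when all roots serve all terminals under one limit [15]. It is NP-complete for pairwise limits, since these include tree spanners [4]. On a complete graph with all limits at least two, a star is feasible and the difficulty lies in the cost. The following theorem is proved in the Appendix.

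**Theorem 1.1.** *Consider metric instances with $K=V$ whose finite limits lie in $\{2,\dots,20\}$. Given such an instance and a number $C$, it is NP-hard to distinguish between the following cases:*

1. *some feasible tree costs at most $C$;*
2. *every tree with slack one costs at least $k^{1/20}C$.*

Table 1 summarizes our results.

**Table 1:** Results for metric instances.

| Slack | Worst ratio of best tree to best network or LP bound | Approximating the best feasible tree |
|---|---|---|
| $0$ or $1$ | $\Omega(\sqrt k)$ | NP-hard below $k^{1/20}$ |
| $2$ | $\Omega(\sqrt k)$ | open |
| fixed $\beta\ge3$ | $\Theta(\log k)$ | $O(\log k)$, randomized |

*Notation.* For disjoint node sets $A,B$, let $x(A:B)$ be the sum of $x_e$ over the edges between them. We write $\delta(A)$ for the cutset of $A$ and $c\cdot x=\sum_e c_ex_e$.

## 2. Path Formulation

Let $\mathcal W_{uv}$ be the set of $u$–$v$ paths with at most $h(u,v)$ edges. The *path relaxation* minimizes $c\cdot x$ subject to

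$$\sum_{P\in\mathcal W_{uv}}\lambda^{uv}_P=1\qquad \{u,v\}\subseteq K, \tag{1}$$

$$\sum_{P\in\mathcal W_{uv}:\,e\in P}\lambda^{uv}_P\le x_e\qquad \{u,v\}\subseteq K,\ e\in E, \tag{2}$$

$$x\ge0,\quad\lambda\ge0. \tag{3}$$

We call $x$ *feasible* if a suitable $\lambda$ exists. Equivalently, each pair has a random path within its limit that uses each edge $e$ with probability at most $x_e$. The relaxation can be solved in polynomial time, using one flow on a layered graph with at most $n$ layers for each pair.

There are no tree constraints in (1)–(3), so the incidence vector of every feasible network is feasible. For the HSTPMR, the $x$-part of every LP solution of the models $\mathrm{UPath}^{\mathrm{DI}}$ and $\mathrm{LG}^{\mathrm C}$ of [10] is also feasible. Both models supply the paths for pairs with finite limits. These pairs connect $K$, so the max-flow min-cut theorem supplies the other paths.

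### 2.1. Reduction to Ultrametrics

As observed in [1], metric costs can be replaced by a tree metric without affecting hop counts. We use the embedding of Fakcharoenphol, Rao and Talwar [7] in the version for a subset of the nodes [12]. We include the known proof to fix the exact statement.

**Lemma 1.** *One can sample in polynomial time a map $f:V\to K$ fixing every node of $K$, and an ultrametric $d$ on $K$, such that:*

1. *$d\ge c$ on $K$;*
2. *distinct positive values of $d$ differ by a factor of at least two;*
3. *$\mathbb E[d(f(u),f(v))]\le 6(1+\ln k)\,c_{uv}$ for all $u,v\in V$.*

*Proof.* Order $K$ uniformly at random. Draw $\alpha\in[1,2)$ with density $1/(\alpha\ln2)$, and put $r_i=\alpha2^i$ for $i\in\mathbb Z$. Let $\gamma_i(v)$ be the first node of $K$ within distance $r_i$ of $v$, or a dummy symbol if there is none. Call $u$ and $v$ *$i$-equivalent* if $\gamma_j(u)=\gamma_j(v)$ for all $j\ge i$.

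For distinct $a,b\in K$, put $d(a,b)=2r_i$ for the least $i$ at which they are equivalent. This is an ultrametric with the first two properties. Let $f(v)$ be the first node of $K$ in the smallest equivalence class of $v$ that meets $K$.

If $u$ and $v$ are $i$-equivalent, then either $f(u)=f(v)$ or both images lie in their common class. Hence

$$d(f(u),f(v))\le\sum_i4r_i\,\mathbf 1[\gamma_i(u)\ne\gamma_i(v)].$$

For $t\in K$, let $a_t\le b_t$ be its distances to $u$ and $v$ in sorted order, so that $b_t-a_t\le c_{uv}$. If $\gamma_i(u)\ne\gamma_i(v)$, then the first $t$ with $a_t\le r_i$ satisfies $r_i<b_t$. Given $\alpha$, the node with the $s$-th smallest value $a_t$ is this first node with probability at most $1/s$. Moreover,

$$\sum_i\mathbb E\big[r_i\mathbf 1[a_t\le r_i<b_t]\big]=(b_t-a_t)/\ln2 .$$

Summing over $s$ gives the third property, since $4/\ln 2<6$. $\square$

Given a feasible $x$ and distinct $a,b\in K$, let $x'_{ab}$ be the total value of the edges that $f$ maps to $\{a,b\}$. The image of a path between required nodes contains a path with the same ends and no more edges. Thus $x'$ is feasible on the complete graph on $K$, and

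$$\mathbb E[d\cdot x']\le6(1+\ln k)\,c\cdot x. \tag{4}$$

## 3. Rounding to a Tree

**Theorem 3.1.** *There is a randomized polynomial-time algorithm that, given a metric instance and a feasible vector $x$, returns a tree $F$ with node set $K$ such that*

$$\operatorname{hop}_F(u,v)\le h(u,v)+3\qquad\text{for all }\{u,v\}\subseteq K$$

*in every outcome, and $\mathbb E[c(F)]\le192(1+\ln k)\,c\cdot x$.*

Taking $h=\operatorname{hop}_N$ and the incidence vector of $N$ gives the following.

**Corollary 1.** *Let $N$ be a connected graph on points of a metric space, and let $K$ be a set of $k\ge 2$ of its nodes. There is a tree $F$ on $K$, not necessarily a subgraph of $N$, with $c(F)=O(\log k)\,c(N)$ and $\operatorname{hop}_F(u,v)\le\operatorname{hop}_N(u,v)+3$ for all $u,v\in K$.*

We prove the theorem in a series of lemmas. By (4) and $d\ge c$, we may assume that $V=K$ and that the costs are given by $d$. It then suffices to achieve expected cost $32\,d\cdot x$.

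The balls of $d$ are called *clusters*. Under inclusion they form a rooted tree, with root $K$ and the singletons as leaves. Let $A^+$ be the parent of a cluster $A\ne K$, and let $\Delta(A)$ be the diameter of $A$. For clusters $A\subseteq B$, put

$$\mu(A,B)=4\,x(A:K\setminus B).$$

This quantity is additive in $A$. We have $\mu(A,K)=0$, and feasibility gives $\mu(B,B)\ge4$ for $B\ne K$.

### 3.1. Trees from Level Assignments

A *level assignment* gives each cluster an integer $\ell(A)$, with $\ell(K)=0$ and $\ell(A)-\ell(A^+)\in\{0,1\}$. We write $\ell(u)$ for $\ell(\{u\})$ and use the following terms.

- A *head* is $K$ or a cluster whose level exceeds that of its parent.
- The *block* of a head $B$ consists of the clusters $A\subseteq B$ with $\ell(A)=\ell(B)$.
- A *tip* is a cluster with no child of the same level. In particular, every singleton is a tip.

In all our assignments the block of $K$ is $\{K\}$.

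**Lemma 2.** *Given such an assignment, let $t_B$ be the number of tips in the block of a head $B$. One can construct a tree $F$ on $K$ with*

$$d(F)\le\sum_{\text{heads }B\ne K}t_B\,\Delta(B^+) \tag{5}$$

*such that, for every cluster $Z$ and all $u,v\in Z$,*

$$\operatorname{hop}_F(u,v)\le(\ell(u)-\ell(Z))+(\ell(v)-\ell(Z))+2. \tag{6}$$

*Proof.* We first build an auxiliary tree on the tips, rooted at $K$. For every head $B\ne K$, choose a tip $\tau(B)\subseteq B^+$ in the block containing $B^+$. Make it the parent of all tips in the block of $B$.

For $u\in Z$, the ancestor $\ell(u)-\ell(Z)$ steps above $\{u\}$ lies in the block containing $Z$. Two tips of one block are equal or siblings. Thus (6) holds in the auxiliary tree.

If a tip $Y$ is not a singleton, every child cluster $B$ of $Y$ is a head with $\tau(B)=Y$. Hence $Y$ has a child $Y'\subsetneq Y$ in the auxiliary tree. Contract one such edge for each $Y$. The contracted edges form disjoint descending paths, and each ends in a singleton contained in all tips on the path.

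The result is a tree $F$ on $K$ in which every tip is represented by one of its own nodes. Contraction preserves (6). Both ends of an edge created for the head $B$ lie in $B^+$, which gives (5). $\square$

### 3.2. A Random Level Assignment

For integer $x$, one can let the block of a head $B$ consist of the clusters in $B$ from which a selected edge leaves $B$. For fractional $x$ this would create too many tips, so we sample. The sampling rate is inversely proportional to the probability that $B$ is a head of its current level. A correction step ensures that each cluster has only two possible levels.

Fix an ordering of $K$ in which every cluster is contiguous. We process the clusters from the root downwards. For each cluster $Y$ we define a random level $\ell(Y)$, a deterministic integer $\Lambda(Y)$, and the numbers

$$\pi(Y,i)=\Pr[\,Y\text{ is a head and }\ell(Y)=i\,].$$

Every head *marks* some of its nodes. Initially $\ell(K)=\Lambda(K)=0$, and $K$ marks nothing. A cluster $Y\ne K$ is processed as follows.

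1. Let $B$ be the head of the block containing $Y^+$. Put $\ell'(Y)=\ell(Y^+)$ if $Y$ contains a node marked by $B$, and $\ell'(Y)=\ell(Y^+)+1$ otherwise.
2. Let $\Lambda(Y)$ be the largest value that $\ell'(Y)$ takes with positive probability. Put $\ell(Y)=\max\{\ell'(Y),\Lambda(Y)-1\}$.
3. If $Y$ is now a head, of level $i$, assign consecutive half-open intervals of lengths $\mu(\{v\},Y)/\pi(Y,i)$ to the nodes $v\in Y$, in the fixed order. Draw a new uniform $\theta\in[0,1)$. Then $Y$ marks the nodes whose intervals meet $\theta+\mathbb Z$.

Step 3 is systematic sampling [17]. There are finitely many possible markings, and by an *outcome* we always mean one of positive probability.

By induction,

$$\Lambda(Y)-\Lambda(Y^+)\in\{0,1\},\qquad \ell(Y)\in\{\Lambda(Y)-1,\Lambda(Y)\}. \tag{7}$$

Since $\Lambda(Y)-1\le\Lambda(Y^+)\le\ell(Y^+)+1$, the function $\ell$ is a level assignment. All children of $K$ have level one.

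Let $B$ be a head of level $i$, and let $Y\subsetneq B$. Then $Y$ belongs to the block of $B$ exactly when it contains a node marked by $B$ and $\Lambda(Y)\le i+1$. Indeed, both conditions pass from $Y$ to all clusters between $Y$ and $B$. The intervals of the nodes of $Y$ form one interval of length $\mu(Y,B)/\pi(B,i)$. Therefore, if $\Lambda(Y)\le i+1$,

$$\Pr[\,B\text{ is a head of level }i\text{ with }Y\text{ in its block}\,]=\min\{\pi(B,i),\mu(Y,B)\}. \tag{8}$$

Otherwise this probability is zero. The same expression gives the probabilities of the alternatives in Step 1. Thus $\Lambda$ and $\pi$ can be computed from the root downwards by polynomially many sums, differences and comparisons.

**Lemma 3.** *The tree obtained from Lemma 2 has expected cost at most $32\,d\cdot x$.*

*Proof.* Let $B\ne K$ be a head of level $i$. It marks at least one node, because $\mu(B,B)\ge4$. The tips of its block are disjoint, and each contains a marked node. Their expected number is therefore at most $\mu(B,B)/\pi(B,i)$.

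By (7), at most two values of $i$ have $\pi(B,i)>0$. Hence (5) gives

$$\mathbb E[d(F)]\le\sum_{B\ne K}2\mu(B,B)\Delta(B^+)=8\sum_{B\ne K}x(\delta(B))\,\Delta(B^+).$$

Fix an edge $\{u,v\}$. For the clusters $B$ containing $u$ but not $v$, the numbers $\Delta(B^+)$ are distinct values of $d$, each at most $d(u,v)$. They sum to at most $2d(u,v)$. The same holds with $u$ and $v$ exchanged, so the last sum is at most $4\,d\cdot x$. $\square$

### 3.3. Bounding the Number of Hops

The first lemma extracts what we need from the relaxation.

**Lemma 4.** *Let $C$ be a cluster, $u\in C$, and $j\ge1$ an integer. Suppose that a random path starting at $u$ uses each edge $e$ with probability at most $x_e$, and leaves $C$ within its first $j$ edges with probability at least $1/2$. Then every chain of clusters $\{u\}=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m\subseteq C$ satisfies*

$$\sum_{t=1}^m\Big(1-\tfrac12\mu(A_{t-1},A_t)\Big)\le j-1. \tag{9}$$

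*Proof.* Condition on the path leaving $C$ within $j$ edges. Let $e_t$ be the position of its first edge leaving $A_t$. Then $1=e_0\le\dots\le e_m\le j$, and at most $j-1$ indices $t$ have $e_{t-1}<e_t$.

If $e_{t-1}=e_t$, the path uses an edge from $A_{t-1}$ to $K\setminus A_t$. This has conditional probability at most $2x(A_{t-1}:K\setminus A_t)=\mu(A_{t-1},A_t)/2$. Taking expectations gives (9). $\square$

We now construct the chain to which (9) will be applied. Put

$$p(Y)=\Pr[\ell(Y)=\Lambda(Y)-1].$$

By the definition of $\Lambda$, we have $0\le p(Y)<1$.

**Lemma 5.** *Every cluster $Y\ne K$ is contained in a cluster $Y^*\supsetneq Y$, independent of the outcome, with the following properties.*

1. *$\Lambda(Y^*)\in\{\Lambda(Y)-1,\Lambda(Y)\}$.*
2. *In every outcome with $\ell(Y)=\Lambda(Y)$, we have $\ell(Y^*)\ge\Lambda(Y)-1$.*
3. *$\mu(Y,Y^*)\le p(Y)$. If $\Lambda(Y^*)=\Lambda(Y)-1$, then $\mu(Y,Y^*)\le p(Y)-p(Y^*)$.*

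*Proof.* Put $i=\Lambda(Y)-1\ge0$. Call a cluster $B\supsetneq Y$ *critical* if $\pi(B,i)>\mu(Y,B)$.

Consider an outcome with $\ell(Y)=i+1$; at least one exists. Some head $B\supsetneq Y$ has level $i$, and $Y$ is not in its block. By (8), $B$ is critical.

Let $Y^*$ be the smallest critical cluster. In each outcome just considered, $Y^*\subseteq B$, and so $\ell(Y^*)\ge i$. This proves property 2. Together with $\Lambda(Y^*)\le\Lambda(Y)$, it also proves property 1.

Each of the following two disjoint events implies $\ell(Y)=i$:

- $\ell(Y^*)\le i-1$, by property 2;
- $Y^*$ is a head of level $i$ with $Y$ in its block.

The second event has probability $\mu(Y,Y^*)$, by (8) and criticality. If $\Lambda(Y^*)=i$, the first has probability $p(Y^*)$. This proves property 3. $\square$

**Lemma 6.** *Under the assumptions of Lemma 4, let $Z=C^+$. Then $\ell(u)-\ell(Z)\le j$ in every outcome.*

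*Proof.* Put $A_0=\{u\}$ and $A_{t+1}=A_t^*$. Let $m$ be the last index with $A_m\subseteq C$. Then $A_{m+1}\supseteq Z$, so property 1 of Lemma 5 gives

$$\Lambda(A_m)\le\Lambda(Z)+1. \tag{10}$$

Call a step $t\in\{1,\dots,m\}$ *flat* if $\Lambda(A_t)=\Lambda(A_{t-1})$, and let $r$ be the number of flat steps. Put $\Psi=\Lambda-p/2$. For a step that is not flat, property 3 gives

$$1-\tfrac12\mu(A_{t-1},A_t)\ge\Psi(A_{t-1})-\Psi(A_t).$$

For a flat step, it gives

$$1-\tfrac12\mu(A_{t-1},A_t)\ge1-\tfrac12p(A_{t-1})\ge\Psi(A_{t-1})-\Psi(A_t)+\tfrac12 .$$

Summing and using (9) and $p(A_0)<1$, we obtain

$$j-1\ \ge\ \Psi(A_0)-\Psi(A_m)+\frac r2\ >\ \Lambda(A_0)-\Lambda(A_m)+\frac{r-1}2 .$$

By integrality, $\Lambda(A_0)-\Lambda(A_m)$ is at most $j-1$, and it is at most $j-2$ if $r\ge1$. We distinguish three cases.

*Case $r\ge1$.* By (7) and (10), $\ell(u)-\ell(Z)\le\Lambda(A_0)-\Lambda(Z)+1\le j$.

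*Case $r=0$ and $\ell(u)=\Lambda(A_0)-1$.* By (7) and (10), $\ell(u)-\ell(Z)\le\Lambda(A_0)-\Lambda(Z)\le j$.

*Case $r=0$ and $\ell(u)=\Lambda(A_0)$.* No step is flat, so property 2 shows inductively that $\ell(A_t)=\Lambda(A_t)$ for all $t\le m$. One more application gives $\ell(Z)\ge\ell(A_{m+1})\ge\Lambda(A_m)-1$. Thus $\ell(u)-\ell(Z)\le\Lambda(A_0)-\Lambda(A_m)+1\le j$. $\square$

It remains to divide the limit of each pair between its two ends. We use medians, in the spirit of the filtering method of Lin and Vitter [16].

*Proof of Theorem 3.1.* The cost bound follows from Lemma 3 and (4).

Fix distinct $u,v\in K$ with a finite limit. Let $Z$ be the smallest cluster containing both, and let $Z_u\ni u$ and $Z_v\ni v$ be its children. Draw a path $P$ according to $\lambda^{uv}$. Let $J_u$ be the number of edges traversed from $u$ until the first node outside $Z_u$. Define $J_v$ in the same way from the other end.

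The first $J_u$ nodes of $P$ lie in $Z_u$, and the last $J_v$ nodes lie in $Z_v$. These clusters are disjoint, so

$$J_u+J_v\le h(u,v)+1 .$$

Let $j_u$ be the least integer with $\Pr[J_u\le j_u]\ge1/2$, and define $j_v$ likewise. The events $J_u\ge j_u$ and $J_v\ge j_v$ each have probability greater than $1/2$, so they intersect. Hence $j_u+j_v\le h(u,v)+1$.

Applying Lemma 6 at both ends and using (6), we get

$$\operatorname{hop}_F(u,v)\le j_u+j_v+2\le h(u,v)+3. \qquad\square$$

The rounding uses only $x$ and the costs. The limits enter only through the analysis.

## 4. Comparison of Trees and Networks

**Theorem 4.1.** *For each of the following statements, there are metric instances with $K=V$ and arbitrarily large $k$ that satisfy it.*

1. *Every tree with slack two costs $\Omega(\sqrt k)$ times as much as some feasible network.*
2. *For given constants $H\ge1$ and $\beta\ge0$, all finite limits equal $H$, and every tree with slack $\beta$ costs $\Omega(\log k)$ times as much as some feasible network.*

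Feasible networks are feasible for (1)–(3), so both bounds also hold relative to the path relaxation. They follow from Lemmas 7 and 8.

We will use two tools. The *load* of a node in a tree $F$ is the total cost of its incident edges, and the load of a set is the sum over its nodes. The total load is $2c(F)$. The second tool is the following observation.

$(\ast)$ *In a rooted tree, two nodes of depth greater than $D$ that are at most three hops apart have the same ancestor at depth $D$.*

Indeed, distinct ancestors would force a path with at least four edges.

**Lemma 7.** *For every integer $M\ge2$, there is a connected graph $N$ on $6(1+M+M^2)$ points of a metric space with $c(N)\le36M^2$, such that every spanning tree $F$ with $\operatorname{hop}_F\le\operatorname{hop}_N+2$ costs at least $M^3/2$.*

*Proof.* There are three *regions*, each with two *sides*. A side contains one hub, $M$ relays, and $M$ clients for each relay. An edge costs $1$ within a side, $M$ between the sides of a region, and $M^2$ between regions.

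The graph $N$ joins all hubs pairwise, each hub to the other nodes of its side, and each relay to its clients. In each region it also joins the $j$-th relays of the two sides, for every $j$. Its cost is at most $15M^2+12M^2+6M^2+3M^2=36M^2$. A *group* consists of two joined relays and their clients.

Suppose that $c(F)<M^3/2$. In each region select a group of load less than $M^2$. No edge of $F$ leaves the region from this group. On each side of the group select a client of load less than $M$. No edge of $F$ leaves the side from this client.

Pick one node from each selected group. Root $F$ at the node $o$ common to the three paths between them. At least two regions avoid $o$, and in these regions all nodes of the selected group have depth at least two.

A group is connected in $N$, and neighbors in $N$ are at most three hops apart in $F$. By $(\ast)$, each of these two groups has a common ancestor at depth one. The two ancestors differ, by the choice of $o$.

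In each of the two groups, one selected client lies on a side that does not contain the common ancestor. This client has depth at least three. The two clients are therefore at least six hops apart in $F$, but three hops apart in $N$, a contradiction. $\square$

The next proof combines a winding argument, related to the topological bound for cycles in [19], with a count of long edges, as in lower bounds for shallow trees [6].

**Lemma 8.** *Let $c$ be the shortest path metric of a cycle with $n$ unit edges, and let $L\le n/8$ be a positive integer. If consecutive nodes are at most $L$ hops apart in a spanning tree $F$, then*

$$c(F)\ge\frac{n}{16L}\Big\lfloor\log_2\frac n{4L}\Big\rfloor .$$

*Proof.* Fix an integer $s$ with $2\le s\le n/(4L)$. Call an edge *long* if it costs at least $s$, and *short* otherwise. We claim that every set $W$ of $2Ls$ consecutive nodes contains an end of a long edge of $F$.

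Suppose not. Let $g$ be the point midway between the two central nodes of $W$. Then $W$ consists of the nodes at distance less than $Ls$ from $g$. Give an oriented short edge weight $+1$ or $-1$ if its shorter arc passes $g$ clockwise or counterclockwise, respectively. Give all other oriented edges weight zero.

Number the nodes clockwise modulo $n$. Let $Q_i$ be the closed walk that follows $F$ from $i$ to $i+1$ and returns along the unit edge. It has at most $L+1$ edges.

If $Q_i$ has an edge of nonzero weight, both ends of that edge are at distance less than $s$ from $g$. Every other node of $Q_i$ is reached in at most $L-1$ further edges, and an edge of $Q_i$ starting in $W$ is short. By induction, $Q_i$ stays in $W$ and uses only short edges. Since $|W|\le n/2$, its crossings of $g$ cancel. So every $Q_i$ has total weight zero.

On the other hand, the tree parts of the walks $Q_i$ form a closed walk in a tree, which has weight zero. The unit edges have total weight $-1$. This contradiction proves the claim.

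There are at least $n/(4Ls)$ disjoint sets $W$, so at least $n/(8Ls)$ edges of $F$ cost $s$ or more. Multiply this count by $s/2$ and sum over $s=2,4,8,\dots$ up to $n/(4L)$. Each edge contributes at most its cost, which proves the bound. $\square$

*Proof of Theorem 4.1.* For part 1, use Lemma 7 with $h=\operatorname{hop}_N$. For part 2, impose limit $H$ on consecutive nodes of the cycle and apply Lemma 8 with $L=H+\beta$. The cycle itself is a feasible network of cost $n$. $\square$

For even $n$, the nodes of the cycle can be declared roots and terminals alternately. The logarithmic loss thus occurs even when every root serves only two terminals.

## 5. Conclusions

For metric costs, the conflict between several roots can always be resolved with three extra hops and a logarithmic factor in cost. This holds for any number of roots and any pattern of limits, and the tree can be computed from the path relaxation. Relative to that relaxation and to general networks, both quantities are optimal.

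Two questions remain when the benchmark is the cheapest feasible tree. We do not know whether slack two permits a polylogarithmic ratio, or whether some constant slack permits a constant ratio. By Theorem 4.1, either result would need a lower bound on the optimum that exploits the absence of cycles. We have not optimized the constant in Theorem 3.1 or tested the rounding computationally. Its use as a primal heuristic for the models of [10] would require repairing the violated limits.

## Appendix

We prove Theorem 1.1 by a reduction from 3-SAT through an intermediate problem.

A *scheme* is a rooted tree whose inner nodes are either *plain* or *switches*. A switch has exactly two children, neither of which is a switch. A *setting* $S$ chooses one *favored* child of each switch. The edge to the other child has length two, and all remaining edges have length one. Let $D_S(a)$ be the distance from the root to a leaf $a$. A *test* is a triple $(a,b,\kappa)$ of two leaves and an integer.

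**Lemma 9.** *From a 3-CNF formula one can construct in polynomial time a scheme and a set of tests with the following properties. The scheme has height at most nine, its root is plain with one child, and all tests have $0\le\kappa\le18$.*

1. *If the formula is satisfiable, some setting $S$ has $D_S(a)+D_S(b)\le\kappa$ for every test.*
2. *Otherwise, for any two settings $S,S'$, some test has $D_S(a)+D_{S'}(b)\ge\kappa+2$.*

*Proof.* Start with a plain root. For each variable, attach a switch whose children are its two literals. A favored literal is regarded as true and has distance two. A false literal has distance three.

For each clause, attach a switch with two children: a leaf $y_1$ and a plain node. The only child of this plain node is a switch with leaves $y_2,y_3$. The possible distance vectors of $(y_1,y_2,y_3)$ are

$$(2,5,6),\quad(2,6,5),\quad(3,4,5),\quad(3,5,4).$$

Each exceeds $\tau=(2,5,5)$ in exactly one coordinate, by one, and every coordinate can be the exceptional one. For the $j$-th literal $z_j$ of the clause, add the test $(y_j,z_j,\tau_j+3)$.

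Given a satisfying assignment, let the exceptional coordinate of each clause correspond to a true literal. Then all tests hold. If the formula is unsatisfiable, $S'$ falsifies some clause. The exceptional coordinate of that clause under $S$ gives a test exceeded by one.

To double this excess, replace every leaf $a$ by a copy of the whole scheme, and denote the new leaves by $(a,a')$. Add a new plain root on top. For every ordered pair of old tests $(a,b,\kappa)$ and $(a',b',\kappa')$, introduce the test

$$\big((a,a'),\,(b,b'),\,\kappa+\kappa'+2\big).$$

Using the same setting in all copies gives property 1. For property 2, first find an exceeded test $(a,b,\kappa)$ in the upper copy. Then apply the same argument to $S$ on the copy at $a$ and $S'$ on the copy at $b$. $\square$

*Proof of Theorem 1.1.* Let the scheme have $\sigma$ nodes. Put $M=\sigma^{20}$ and $s_i=M^{-2i}$.

**Construction.** For a scheme node $t$ that is $i$ edges below the root, we define a gadget $G(t)$. It has a distinguished node, its *port*, and some pairs of its nodes are *linked*.

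- If $t$ is a leaf, $G(t)$ consists of its port.
- If $t$ is plain, $G(t)$ consists of a port and $M^2$ copies of $G(t')$ for each child $t'$. The port is linked to the ports of these copies.
- If $t$ is a switch with children $t_1,t_2$, then $G(t)$ has two sides. Side $r$ has a hub, $M$ relays, and $M$ copies of $G(t_r)$ for each relay. Each relay is linked to its hub and to the ports of its copies. The $j$-th relays of the two sides are linked, and together with their copies they form a *group*. The port of $G(t)$ is the hub of side 1.

The links connect every gadget and every group.

Two nodes of $G(t)$ that do not lie in a common smaller gadget have distance $s_{i+1}$. The exception is that nodes on different sides of a switch have distance $s_i/M$.

The instance consists of three *top copies* of the root gadget and one further node $z$. These four parts have mutual distance one. The costs form an ultrametric, and every edge leaving a copy of $G(t)$ costs at least $s_i$.

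All nodes are required, and linked pairs have limit two. For each test $(a,b,\kappa)$, impose limit $\kappa+2$ between every copy of $a$ and every copy of $b$ that lie in different top copies. All other limits are infinite. There are $3M^{2i}$ copies of $G(t)$, so $k=O(\sigma M^{18})=O(\sigma^{361})$.

**Satisfiable formulas.** Take $S$ from Lemma 9. The *entry* of a gadget is its port, except for a switch, where it is the hub of the favored side. Build a tree as follows.

- In a plain gadget, join the port to the entries of its immediate copies.
- In a switch gadget, join the entry to the other hub, to all relays, and to the ports of the immediate copies on the favored side. Join the ports of the immediate copies on the other side to their relays.
- Join $z$ to the ports of the top copies.

Linked nodes are at most two hops apart, and every copy of a leaf $a$ is $1+D_S(a)$ hops from $z$. Thus the tree is feasible.

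The edges added in one plain gadget with $q$ children cost $qs_i$. Those added in one switch gadget cost at most $5s_i$. The total is at most $C=21\sigma$.

**Unsatisfiable formulas.** Suppose that a tree $F$ with slack one costs less than $M/2$. Call a copy of $G(t)$ *light* if its load is less than $Ms_i$. The top copies are light. Working downwards from them, in each selected light copy $X$ of $G(t)$ we select one light copy for each child of $t$.

- If $t$ is plain, select for each child a copy of load less than $s_i/M=Ms_{i+1}$. No edge of $F$ leaves $X$ from this copy.
- If $t$ is a switch, first select a group of load less than $s_i$. No edge of $F$ leaves $X$ from this group. On each side, select a copy in the group of load less than $s_i/M$. It is light, and no edge of $F$ leaves its side from it.

Let $X_1,X_2,X_3$ be the selected copies for the only child of the root. Root $F$ at the node $o$ common to the three paths between their ports. We may assume that the top copies containing $X_1$ and $X_2$ avoid $o$.

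Consider a selected copy $X$ within one of these two top copies, including the top copy itself. Let $D$ be the least depth in $F$ of a node of $X$. Every node of a copy selected in $X$ has its parent in $X$, so it has depth at least $D+1$.

If $X$ is a switch gadget, the same holds for the whole selected group. Linked nodes are at most three hops apart in $F$. By $(\ast)$, the group has a common ancestor $w$ at depth $D$. Choose a side that does not contain $w$, and declare the other child favored. Each node of the selected copy on the chosen side has its parent on that side. This parent is not $w$, so the node has depth at least $D+2$.

We have thus defined settings $S$ and $S'$ for the two top copies. By induction, the selected copy of a leaf $a$ has depth at least $1+D_S(a)$ in the first, and at least $1+D_{S'}(a)$ in the second.

All nodes of $X_1$ and $X_2$ have depth at least two. By $(\ast)$, each of these sets lies below a single child of $o$. The two children differ, by the choice of $o$. Lemma 9 now gives a test whose selected leaves are at least

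$$2+D_S(a)+D_{S'}(b)\ge\kappa+4$$

hops apart. Their limit is $\kappa+2$, which contradicts slack one.

Every tree with slack one therefore costs at least $M/2=(\sigma^{19}/42)\,C$. Since $k=O(\sigma^{361})$, this exceeds $k^{1/20}C$ for large $\sigma$, which we can ensure by padding the formula. $\square$
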